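\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim*}{Claim}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\nin}{N^{\mathrm{in}}}
\newcommand{\nout}{N^{\mathrm{out}}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Bad}{\mathrm{Bad}}

\title{Online Learning with Feedback Graphs \\ and Few Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far online learning with feedback graphs can be derandomized. What regret per round can a player guarantee in the long run if its only random act is to pick one of $N$ deterministic strategies? For the expected positive part of the regret, we answer this for every graph on $K$ actions, up to factors logarithmic in $N$. The rate is $K/N$ for the complete graph, $K/N+\sqrt{\kappa/N}$ for every other observable graph, where $\kappa$ is the fractional domination number, and constant for unobservable graphs. The gap between strongly and weakly observable graphs disappears, and so does the independence number. On weakly observable graphs the exponent $1/2$ is also optimal for the ordinary expected regret, whereas exploring on a schedule fixed in advance can force the rate $N^{-1/3}$. The upper bound rests on an adaptive sampler in which the number of seeds that can be misled by $\eta$ is polylogarithmic in $1/\eta$, against $1/\eta^2$ for averaging samplers. Our lower bounds hold at every horizon; the upper bound for incomplete graphs needs extremely long ones.
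\end{abstract}

\section{Introduction}

A player who faces an adversary has to randomize. Suppose that on each of $T$ rounds the player selects one of $K$ actions and pays its loss, and that the losses were fixed beforehand by someone who knows the player's algorithm. If the algorithm is deterministic, its regret against the best single action can be made linear in $T$. Random choices can drive the regret per round to zero, at a speed that depends on what the player gets to see.

Feedback graphs \citep{MS11} describe what the player sees: an edge from $i$ to $j$ means that playing $i$ reveals the loss of $j$. \citet{ACDK15} found the minimax regret of every such graph, up to logarithmic factors. It is $\sqrt{\alpha T}$ for strongly observable graphs, $\delta^{1/3}T^{2/3}$ for weakly observable graphs, and linear for the rest, where $\alpha$ is the independence number and $\delta$ is the weak domination number.

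Their algorithm, \textsc{Exp3.G}, tosses fresh coins on every round. The coins conceal which of the promising actions it will play, and also when it will inspect the others. We study how much of this randomness is needed. A player with $b$ random bits in total is a uniform mixture of $N=2^b$ deterministic strategies, which we call \emph{seeds}. Think of an inspector whose manual, known to everyone, lists $N$ inspection plans, and whose only secret is which plan was drawn. With finitely many plans the regret per round stays bounded away from zero however long the game lasts. The question is how this floor depends on $N$ and on the graph.

The standard way to save coins is to sample the $N$ seeds from a fully randomized algorithm and take a union bound over the inputs \citep{Newman91,LY94}; \citet{BLPS20} use this argument in a bandit problem. It suggests that $N$ plays the same role as $T$, so that the floor should be $N^{-1/2}$ for strongly observable graphs and $N^{-1/3}$ for weakly observable ones. Indeed, we prove that $N^{-1/3}$ cannot be beaten, even on the directed $4$-cycle, by seeds that decide in advance when to explore.

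Our main result shows that this guess is wrong. We measure performance by the expected positive part of the regret, so that lucky seeds do not pay for unlucky ones. Feedback graphs then fall into three classes, which are not those of \citet{ACDK15}. The complete graph has rate $K/N$. \emph{Every} other observable graph has rate $K/N+\sqrt{\kappa/N}$ up to logarithmic factors, where $\kappa$ is the fractional domination number. Unobservable graphs have constant rate. On weakly observable graphs, the exponent of $N$ is also the right one for the ordinary expected regret.

Two phenomena found by \citet{ACDK15} are thereby reversed. They showed that hiding the player's own loss in the full feedback game costs only a constant factor. Here it squares the number of seeds needed for a small target regret, and so does the removal of any single edge. They also showed that the step from strong to weak observability changes the exponent. Here that step, by itself, costs at most logarithmic factors.

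The construction lets the seeds inform one another, although only one of them is ever run. Each seed decides where to look by applying a fixed code to everything it has seen. To mislead a seed, the adversary must correlate the losses with that seed's pattern of looks. The other seeds can detect the correlation, and it tells them what the misled seed had seen. An adversary who misleads many seeds therefore gives away the past. As a by-product we obtain an adaptive sampler whose number of failing seeds depends on the accuracy exponentially better than is possible for averaging samplers \citep{RT00}; see Appendix~\ref{app:samplers}.

The construction is an existence result. It reaches its rate only at a horizon that is a tower of exponentials of height polynomial in $N$.

We know of no earlier determination of the trade-off between regret and random bits for feedback graphs. \citet{FHMM24} study the price of using no randomness at all in bandit classification. Fractional domination was used for weakly observable graphs by \citet{CHLZ21}, who dominate only the vertices without self-loops. Encoding the whole history at each step is the idea behind tree codes \citep{Schulman96}. Other borrowed tools are credited where they appear.

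Section~\ref{sec:setting} gives the definitions and the main theorems. Section~\ref{sec:algo} contains the algorithm and its analysis, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:scheduled} the barrier for scheduled exploration.

\section{Problem Setting and Main Results}
\label{sec:setting}

Let $G=(V,E)$ be a directed graph on $K\ge2$ vertices, possibly with self-loops, and write $\nin(i)$ and $\nout(i)$ for the in- and out-neighborhoods of $i$. The player knows $G$ and the horizon $T$. The adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^V$ before play starts. If the player selects $i$ on round $t$, it pays $\ell_t(i)$ and is shown $\ell_t(j)$ for $j\in\nout(i)$.

We use the terminology of \citet{ACDK15}. A vertex is \emph{observable} if it has an in-neighbor. It is \emph{strongly observable} if it has a self-loop or all other vertices are its in-neighbors, and the remaining observable vertices are \emph{weakly observable}. A graph is observable when every vertex is. An observable graph is weakly observable if it has a weakly observable vertex, and strongly observable otherwise. The number $\delta(G)$ is the least size of a set whose out-neighborhoods cover the weakly observable vertices. We call $G$ \emph{complete} if $E=V\times V$.

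An \emph{$N$-seed strategy} is a list of $N$ deterministic strategies, indexed by $s\in[N]$. If seed $s$ plays $I_{s,1},\dots,I_{s,T}$ against a given loss sequence, its regret is
$R_s=\sum_t\ell_t(I_{s,t})-\min_i\sum_t\ell_t(i)$. Define
\[
R(G,N,T)=\inf\sup\frac1N\sum_{s=1}^N R_s~,
\qquad
R^+(G,N,T)=\inf\sup\frac1N\sum_{s=1}^N\max\{R_s,0\}~,
\]
where the infimum is over $N$-seed strategies and the supremum is over loss sequences. Clearly $R\le R^+$. With unlimited randomness the two notions have the same rates, by the high-probability bounds of \citet{LTZZ23}.

Playing two strategies one after the other with the same seed shows that both quantities are subadditive in $T$. Hence, by Fekete's lemma,
\[
\rho^+(G,N)=\lim_{T\to\infty}\frac{R^+(G,N,T)}{T}=\inf_T\frac{R^+(G,N,T)}{T}
\]
exists, and so does the analogous limit $\rho(G,N)$. A lower bound on these rates holds at every horizon. For an upper bound it is enough to treat one horizon.

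\subsection{Main Results}

\begin{definition*}[Fractional Domination]
The \emph{fractional domination number} $\kappa(G)$ of an observable graph is the minimum of $\sum_iw(i)$ over all $w:V\to[0,\infty)$ such that $\sum_{i\in\nin(j)}w(i)\ge1$ for every $j\in V$.
\end{definition*}

A vertex dominates itself only through a self-loop, and $1\le\kappa\le K$. Throughout, asymptotic notation hides absolute constants, and a tilde also hides powers of $\ln(2N)$.

\begin{theorem}
\label{th:main}
For every graph $G$ on $K\ge2$ vertices and every $N\ge1$,
\begin{enumerate}[label=(\roman*),nosep]
\item $\rho^+(G,N)=\Theta(\min\{1,K/N\})$ if $G$ is complete;
\item $\rho^+(G,N)=\widetilde\Theta\bigl(\min\{1,K/N+\sqrt{\kappa/N}\}\bigr)$ if $G$ is observable but not complete;
\item $\rho^+(G,N)=\Theta(1)$ if $G$ is not observable.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th:plain}
If $G$ is weakly observable and $N\ge K^2$, then
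\[
\Omega\left(\sqrt{\frac{1+\delta/\ln^2K}{N}}\right)\le\rho(G,N)\le\widetilde O\left(\sqrt{\frac{\kappa}{N}}\right).
\]
If moreover $G$ has no self-loops, then $\rho(G,N)=\widetilde\Theta(\sqrt{\delta/N})$.
\end{theorem}

The last assertion follows from the first. Without self-loops, any two vertices dominate all the strongly observable ones, so $\kappa\le\delta+2$. Table~\ref{tab} compares the two classifications.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Graph & Regret with unlimited coins & $\rho^+(G,N)$\\
\hline
Complete graph & $T^{1/2}$ & $K/N$\\
Loopless clique & $T^{1/2}$ & $N^{-1/2}$\\
Bandit & $(KT)^{1/2}$ & $(K/N)^{1/2}$\\
Bandit with a revealing action & $(KT)^{1/2}$ & $N^{-1/2}$\\
Revealing action only & $T^{2/3}$ & $N^{-1/2}$\\
Directed cycle & $K^{1/3}T^{2/3}$ & $(K/N)^{1/2}$\\
\hline
\end{tabular}
\caption{Rates up to logarithmic factors, for $K\ge3$, $T\ge K^3$ and $N\ge K^2$. A revealing action has an edge to every vertex. The middle column is from \citet{ACDK15}.}
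\label{tab}
\end{table}

\section{The \textsc{Echo} Algorithm}
\label{sec:algo}

Our algorithm, \textsc{Echo}, samples the losses so that almost all seeds can reconstruct their averages almost exactly. These seeds then act as if they had full feedback. We describe the sampling scheme first.

\paragraph{Tickets.}
Fix an observable graph, a rational exploration rate $\gamma\in(0,1]$, and an accuracy $\eta$ such that $1/\eta$ is a positive integer. Let $w$ be a rational minimizer in the definition of $\kappa$. A \emph{ticket} is a random symbol that equals $i\in V$ with probability $\gamma w(i)/\kappa$ and is blank with probability $1-\gamma$. It \emph{reveals} the action $a$ if it belongs to $\nin(a)$. This has probability at least $2p$, where
\[
p=\frac{\gamma}{2\kappa}\le\frac12~.
\]
No ticket is ever drawn. Instead, every possible outcome receives its share of the rounds.

\paragraph{Views and worlds.}
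Sampling proceeds in phases $j=1,2,\dots$. We define recursively a finite set $\Lambda_j$ of \emph{views}, starting from $\Lambda_1=[N]$. Let $\Omega_j$ be the finite probability space in which each $\lambda\in\Lambda_j$ receives an independent ticket $\omega(\lambda)$; outcomes of probability zero are discarded. A \emph{table} for phase $j$ is a map
\[
x_j:\Omega_j\times V\to\{0,\eta,2\eta,\dots,1\}~.
\]
The \emph{successor} of $\lambda\in\Lambda_j$ under $x_j$ consists of $\lambda$ and the restriction of $x_j$ to the pairs $(\omega,a)$ such that $\omega(\lambda)$ reveals $a$. Let $\Lambda_{j+1}$ be the set of all possible successors.

A \emph{world} of length $k$ is a sequence of tables $x=(x_1,\dots,x_k)$. The views of seed $s$ in this world are $\lambda_{s,1}(x)=s$ and, recursively, the successor $\lambda_{s,j+1}(x)$ of $\lambda_{s,j}(x)$ under $x_j$. A view determines its seed and all earlier views of that seed. We write $\mu_j(x,a)=\E_\omega[x_j(\omega,a)]$.

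In the game, phase $j$ is a stretch of rounds divided into one \emph{block} for each $\omega\in\Omega_j$, of length proportional to the probability of $\omega$. The entry $x_j(\omega,a)$ is the average loss of $a$ in block $\omega$, rounded down to a multiple of $\eta$. A seed that enters the phase with view $\lambda$ plays $\omega(\lambda)$ throughout block $\omega$ whenever that ticket is not blank. It thus spends a $\gamma$ fraction of the phase exploring, and learns its next view.

\paragraph{The timetable.}
Put $n=N^3$ and $\eta=1/(5N^6)$, and call the numbers $0,\eta,\dots,1-\eta$ \emph{offsets}. Divide the $T$ rounds into $n$ equal stages. Divide stage $e$ into equal \emph{epochs}, one for each sequence $(\sigma_1,\dots,\sigma_{e-1})$ of offsets. Divide each epoch of stage $e$ into $1/\eta$ equal phases, numbered from $(e-1)/\eta+1$ to $e/\eta$. All probabilities are rational, so we may choose $T$ so that all blocks have integer length.

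Algorithm~\ref{alg} specifies the play in one epoch. It calls a full feedback strategy (Lemma~\ref{lem:full}) and a decoder (Theorem~\ref{th:decode}), which are described below. The offsets implement the shift-and-round device of \citet{SZ99}, which turns nearly equal estimates into identical ones.

\begin{algorithm}[t]
\SetAlgoNoEnd
\SetKwInput{KwParams}{Parameters}
\KwParams{seed $s$, stage $e$, offsets $(\sigma_1,\dots,\sigma_{e-1})$}
\BlankLine
Let $\lambda$ be the view held at the end of the epoch $(\sigma_1,\dots,\sigma_{e-2})$ of stage $e-1$, or $\lambda=s$ if $e=1$\;
If $e>1$, decode from $\lambda$ a world $\hat x$ of length $(e-1)/\eta$\;
For $f<e$ and $a\in V$, let $\hat\mu_f(a)$ be the average of $\mu_j(\hat x,a)$ over the phases $j$ of stage $f$, and let $\hat z_f(a)=\lfloor N\hat\mu_f(a)+\sigma_f\rfloor/N$\;
Let $\hat A$ be the action that seed $s$ of the $n$-round full feedback strategy takes after the losses $\hat z_1,\dots,\hat z_{e-1}$\;
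\For{\textnormal{each phase $j$ of the epoch}}{
In each block $\omega\in\Omega_j$, play $\omega(\lambda)$, or $\hat A$ if this ticket is blank\;
Replace $\lambda$ by its successor\;
}
\caption{\textsc{Echo}: the play of one seed in one epoch}
\label{alg}
\end{algorithm}

\begin{theorem}
\label{th:upper}
Let $G$ be observable, let $N\ge K$, and suppose that $\gamma=\lceil(\kappa N\ln^5N)^{1/2}\rceil/N$ is at most $1$. Against every loss sequence, \textsc{Echo} satisfies
\[
\frac1{NT}\sum_{s=1}^N\max\{R_s,0\}=O\left(\frac KN+\sqrt{\frac{\kappa\ln^5N}{N}}\right).
\]
\end{theorem}

If $N<K$ or $\gamma>1$, every strategy satisfies this bound. The theorem therefore gives the upper bounds in Theorem~\ref{th:main}(ii) and Theorem~\ref{th:plain}.

\subsection{A Tight Bound for the Complete Graph}

Under full feedback each seed can compute what all the others do, so the seeds can divide the actions among themselves.

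\begin{lemma}
\label{lem:full}
For the complete graph and all $N$ and $T$, there is an $N$-seed strategy such that, against every loss sequence,
\[
\frac1N\sum_{s=1}^N\max\{R_s,0\}\le\frac{KT}N+\sqrt{2T\ln(K+1)}~.
\]
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. The lemma gives the upper bound in Theorem~\ref{th:main}(i).

\subsection{Decoding the Past}

The next theorem is the core of the paper. It holds for any $\gamma$ and $\eta$ allowed in the definition of views, and its bound $d$ does not depend on $N$.

\begin{theorem}
\label{th:decode}
Let $k\ge1$ and $r=\lceil\log_2(4kK/\eta^2)\rceil$. There is a map from $\Lambda_{k+1}$ to worlds of length $k$, the \emph{decoder}, with the following property. For every world $x$ of length $k$, all but at most
\[
d=O\left(\frac{r^4\ln(4/p)}{p}\right)
\]
seeds $s$ decode from $\lambda_{s,k+1}(x)$ a world $\hat x$ that satisfies
$\max_a|\mu_j(\hat x,a)-\mu_j(x,a)|\le\eta$
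in every phase $j$ except at most one.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:upper}}

We apply Theorem~\ref{th:decode} to worlds of length at most $n/\eta=5N^9$, with $p\ge1/(2N^2)$. Hence we may use a common bound $d=O(\kappa\ln^5N/\gamma)$ in all stages.

Fix the loss sequence. For the analysis only, draw independent uniform offsets $\sigma_1,\dots,\sigma_n$, and select in each stage $e$ the epoch $(\sigma_1,\dots,\sigma_{e-1})$. Let $L_e(a)$ be the average loss of action $a$ in this epoch, and let $L_{s,e}$ be that of seed $s$. The selected epoch is uniform within its stage, so
\begin{equation}
\label{eq:run}
\frac{R_s}{T}\le\E[\Delta_s]~,\qquad\text{where}\quad
\Delta_s=\frac1n\sum_{e=1}^nL_{s,e}-\min_a\frac1n\sum_{e=1}^nL_e(a)~.
\end{equation}

The tables of the selected epochs form a world $x$, and the views that seed $s$ holds in these epochs are the $\lambda_{s,j}(x)$. Let $\bar\mu_e(a)$ be the average of $\mu_j(x,a)$ over the phases of stage $e$, and let
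\[
z_e(a)=\lfloor N\bar\mu_e(a)+\sigma_e\rfloor/N\in[0,1]~.
\]
Then $|z_e(a)-L_e(a)|\le1/N+\eta\le2/N$. Let $A_{s,e}$ be the action of seed $s$ of the full feedback strategy after $z_1,\dots,z_{e-1}$, and let $R_s'$ be its regret on $z_1,\dots,z_n$. Let $\hat A_{s,e}$ be the action $\hat A$ computed by seed $s$ in the selected epoch of stage $e$. Since $L_{s,e}\le L_e(\hat A_{s,e})+\gamma$,
\begin{equation}
\label{eq:delta}
\Delta_s\le\frac{\max\{R'_s,0\}}{n}+\gamma+\frac4N+\frac1n\sum_{e=1}^n\ind{\hat A_{s,e}\ne A_{s,e}}~.
\end{equation}

Call the offsets \emph{safe} if none of the numbers $N\bar\mu_e(a)+\sigma_e$ is within $2N\eta$ of an integer. The value $\bar\mu_e(a)$ depends only on $\sigma_1,\dots,\sigma_{e-1}$, and given these, at most $4N+1$ values of $\sigma_e$ violate the condition for the pair $(e,a)$. So the offsets are unsafe with probability at most $nK(4N+1)\eta\le1/N$.

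In each stage $e$, Theorem~\ref{th:decode} shows that all but $d$ seeds have $|\hat\mu_f(a)-\bar\mu_f(a)|\le2\eta$ for all $f<e$ and all $a$. Here we use that the one exceptional phase has weight $\eta$ in its epoch. If the offsets are safe, these seeds have $\hat z_f=z_f$ for all $f<e$, and hence $\hat A_{s,e}=A_{s,e}$.

The right-hand side of \eqref{eq:delta} is nonnegative, so by \eqref{eq:run} its expectation bounds $\max\{R_s,0\}/T$. By Lemma~\ref{lem:full}, its first term averages to at most $(K+2)/N$ over the seeds. Therefore
\[
\frac1{NT}\sum_s\max\{R_s,0\}\le\frac{K+2}N+\gamma+\frac4N+\frac dN+\frac1N~,
\]
and the choice of $\gamma$ gives the theorem. \qed

\subsection{Proof of Theorem~\ref{th:decode}}

All worlds in this subsection have length $k$. Write $x\sim_sy$ if $\lambda_{s,k+1}(x)=\lambda_{s,k+1}(y)$. We show that a failure of decoding would let us grow a large tree of worlds, in which neighbors are indistinguishable to some seed. The leaves of the tree all leave traces in the world at the root, and there are more traces than Bessel's inequality permits. We use the parameters
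\[
m=\frac{12r}p~,\qquad L=\lceil3r\ln(4/p)\rceil~,\qquad M=\frac{r^2L}p~,\qquad D=\lceil64M\rceil\ge4r^2m~.
\]

\paragraph{Open views.}
A \emph{coordinate} is a pair $c=(j,a)$ of a phase and an action. For each coordinate, enlarge $\Omega_j$ to a probability space that carries independent Bernoulli$(p)$ variables $\xi_\lambda,\zeta_\lambda$, for $\lambda\in\Lambda_j$, such that $\omega(\lambda)$ reveals $a$ whenever $\xi_\lambda=1$ or $\zeta_\lambda=1$. This is possible because the tickets are independent and each reveals $a$ with probability at least $2p$. A view is \emph{open} if $\xi_\lambda=1$, and a set of views is open if all its members are. Let $x_c$ denote the random variable $x_j(\omega,a)$. By the definition of a successor, with $\lambda=\lambda_{s,j}(x)$,
\begin{equation}
\label{eq:agree}
\lambda_{s,j+1}(x)=\lambda_{s,j+1}(y)
\quad\Longrightarrow\quad
x_c=y_c\ \text{ on }\{\xi_\lambda=1\}\cup\{\zeta_\lambda=1\}~.
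\end{equation}

We need two facts about the space of a single coordinate, both proved in Appendix~\ref{app:proofs}. The second is an elementary form of the spread lemma from the theory of sunflowers \citep{Rossman14,ALWZ21}.

\begin{lemma}
\label{lem:halve}
Let $F$ take values in $[0,1]$, let $B$ be the event that a given set of views is open, and suppose $\E[F\mid B]\ge4^{-r}$. Then at most $m$ views $\lambda$ satisfy
$\E[F\mid B,\ \lambda\text{ open}]<\frac12\E[F\mid B]$.
\end{lemma}

\begin{lemma}
\label{lem:spread}
Let $S$ be a random set of at most $r$ views such that $\Pr(A\subseteq S)\le(p/(rL))^{|A|}$ for every set $A$. Then the probability that no set in the support of $S$ is open is less than $(p/4)^r$.
\end{lemma}

\paragraph{Traces.}
For $c=(j,a)$ and $\lambda\in\Lambda_j$, the \emph{trace} of $\lambda$ in $x$ is
\[
\Phi_{c,\lambda}(x)=\bigl(\E[x_c\mid\xi,\ \zeta_\lambda=1]-\E[x_c\mid\xi]\bigr)^2\in[0,1]~,
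\]
a function of the vector $\xi$. Given $\xi$, the variables $(\zeta_\lambda-p)/\sqrt{p(1-p)}$ are orthonormal, and the squared coefficients of $x_c$ along them are $\frac p{1-p}\Phi_{c,\lambda}(x)$. Bessel's inequality gives
\begin{equation}
\label{eq:bessel}
\sum_{\lambda\in\Lambda_j}\Phi_{c,\lambda}(x)\le\frac1p~.
\end{equation}
Note also that if $x_c=y_c$ on an event determined by $\xi$, then $\Phi_{c,\lambda}(x)=\Phi_{c,\lambda}(y)$ on that event.

Say that $x$ and $y$ \emph{differ at} $c$ if $\Pr(x_c\ne y_c)\ge2^{-r}$. Say that $s$ is \emph{biased in $x$ at} $c$ if $\E[\Phi_{c,\lambda}(x)]\ge2^{-r}$ for $\lambda=\lambda_{s,j}(x)$.

\begin{lemma}
\label{lem:witness}
If $x\sim_sy$ and $|\mu_j(x,a)-\mu_j(y,a)|>\eta$, then $x$ and $y$ differ at $c=(j,a)$, and $s$ is biased at $c$ in at least one of them.
\end{lemma}

\begin{proof}
The first assertion holds because $\Pr(x_c\ne y_c)>\eta\ge2^{-r}$. For the second, let $\lambda$ be the common view of $s$ in phase $j$. By \eqref{eq:agree}, $x_c$ and $y_c$ have the same mean given $\zeta_\lambda=1$. So one of them, say $x_c$, has $|\E[x_c\mid\zeta_\lambda=1]-\E[x_c]|>\eta/2$. By Jensen's inequality, $\E[\Phi_{c,\lambda}(x)]\ge\eta^2/4\ge2^{-r}$.
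\end{proof}

\begin{definition*}[Trees]
A \emph{tree of height $0$ at $x$} consists of $D$ distinct seeds, each with a coordinate at which it is biased in $x$. These are its leaves. The \emph{time} of a tree is the smallest phase among the coordinates of its leaves. A \emph{tree of height $h\ge1$ at $x$} consists of $D$ distinct seeds and, for each such seed $s$,
\begin{itemize}[nosep]
\item a world $y\sim_sx$ and a tree of height $h-1$ at $y$;
\item a coordinate at which $x$ and $y$ differ, whose phase is less than the time of that subtree.
\end{itemize}
\end{definition*}

A tree of height $h$ at $x$ has $D^{h+1}$ paths from the root to a leaf. A path $P$ consists of worlds $x=x^h,\dots,x^0$, seeds $s_h,\dots,s_0$, and coordinates $c_i=(j_i,a_i)$, and it is determined by its seeds. The seed $s_0$ is biased in $x^0$ at $c_0$. For $i\ge1$, the worlds $x^i\sim_{s_i}x^{i-1}$ differ at $c_i$, and $j_i<j_0$. Put
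\[
P(l,j)=\lambda_{s_l,j}(x^l)~,\qquad
F_0=\Phi_{c_0,P(0,j_0)}(x^0)~,\qquad
F_i=\ind{x^i_{c_i}\ne x^{i-1}_{c_i}}\quad(i\ge1)~.
\]
In the space of $c_i$, let $B_i$ be the event that $P(l,j_i)$ is open for all $l\in\{0,\dots,h\}\setminus\{i\}$.

\begin{definition*}[Regularity]
A path in a tree of height $h\le r$ is \emph{regular} if its seeds are distinct and $\E[F_i\mid B_i]\ge2^{-r-h}$ for $i=0,\dots,h$. The tree is regular if at least a $1-h/(2r)$ fraction of its paths are regular.
\end{definition*}

Every tree of height $0$ is regular. The next lemma is where we use that tickets depend on views, and not merely on seeds.

\begin{lemma}
\label{lem:notree}
There is no regular tree of height $r$.
\end{lemma}

\begin{proof}
Suppose there is one at $x$. Fix a coordinate $c_0=(j_0,a_0)$ and a view $\lambda\in\Lambda_{j_0}$. Let $\cP$ be the set of regular paths with leaf coordinate $c_0$ and $P(0,j_0)=\lambda$. We first show that few paths can end in the same view.

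\begin{claim*}
Let $I\subseteq[r]$, $j\le j_0$ and $\cQ\subseteq\cP$. Suppose that for each $l\in I$ the view $P(l,j)$ is the same for all $P\in\cQ$, and that every path in $\cQ$ has $j_l\le j$ for all $l\in[r]\setminus I$. Then $|\cQ|\le M^{r-|I|}$.
\end{claim*}

We use induction on $u=r-|I|$. If $u=0$, the views determine all the seeds, so $|\cQ|\le1$. Let $u\ge1$, and suppose that $|\cQ|>M^u$. Lower $j$ to the largest value of $j_l$ over the paths in $\cQ$ and the positions $l\in[r]\setminus I$. The hypotheses remain true, since a view determines the earlier ones, and now $j<j_0$. Let the maximum be attained by the path $P^\star$ at position $i$, and work in the space of its coordinate $c=c_i$.

For $P\in\cQ$, let $S(P)=\{P(l,j):l\in[r]\setminus I\}$. Given a nonempty set $A$, classify the paths with $A\subseteq S(P)$ by the positions of the members of $A$. There are at most $r^{|A|}$ classes, and by induction each has at most $M^{u-|A|}$ paths. So a uniformly random $P\in\cQ$ satisfies
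\[
\Pr(A\subseteq S(P))\le(r/M)^{|A|}=(p/(rL))^{|A|}~.
\]
Let $B$ be the event that the common views $P(l,j)$, $l\in I\cup\{0\}$, are open. None of these views lies in any $S(P)$, because a regular path has distinct seeds. Lemma~\ref{lem:spread} therefore gives
\begin{equation}
\label{eq:closed}
\Pr(\text{no $S(P)$ with $P\in\cQ$ is open}\mid B)<(p/4)^r~.
\end{equation}

Since $j+1\le j_0$, the view $P(0,j+1)$ is the same for all $P\in\cP$. By \eqref{eq:agree}, on $B$ the variables $x^0_c$ of all these paths equal one variable $z$. If $B$ holds and some $S(P)$ is open, then applying \eqref{eq:agree} along $P$ gives $x_c=z$. On the other hand, on the event $B_i\cap\{F_i=1\}$ of the path $P^\star$, applying \eqref{eq:agree} above and below position $i$ gives
\[
x_c=x^i_c\ne x^{i-1}_c=z~.
\]
That event is contained in $B$, and by regularity its probability given $B$ is at least $p^{u-1}4^{-r}$. This contradicts \eqref{eq:closed} and proves the claim.

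\medskip
Now work in the space of $c_0$. For $P\in\cP$ let $S(P)=\{P(l,j_0):l\in[r]\}$, a set of $r$ views, and let $W$ count the paths $P\in\cP$ for which $S(P)$ is open. By the claim with $j=j_0$, any set $A$ is contained in $S(P')$ for at most $r^{|A|}M^{r-|A|}$ paths $P'\in\cP$. Writing $\E_P$ for expectation given that $S(P)$ is open, we get
\[
\E_P[W]=\sum_{P'\in\cP}p^{\,r-|S(P)\cap S(P')|}
\le\sum_{A\subseteq S(P)}r^{|A|}(pM)^{r-|A|}=(r+pM)^r\le(2pM)^r~.
\]
Let $\Phi=\Phi_{c_0,\lambda}(x)$ be the trace of $\lambda$ at the root. When $S(P)$ is open, \eqref{eq:agree} gives $x_{c_0}=x^0_{c_0}$, and so $\Phi=F_0$. Hence $\E_P[\Phi]\ge4^{-r}$. By the Cauchy--Schwarz inequality and $\Phi\le1$, we have $16^{-r}\le\E_P[\Phi/W]\,\E_P[W]$. It follows that
\[
\E[\Phi]\ge\E\bigl[\Phi\,\ind{W>0}\bigr]=\sum_{P\in\cP}p^r\,\E_P[\Phi/W]\ge\frac{|\cP|}{(32M)^r}~.
\]
Sum over $\lambda$ using \eqref{eq:bessel}, and then over the $kK\le2^r$ coordinates. The number of regular paths is at most $(64M)^r/p\le D^r/p$. But a regular tree of height $r$ has at least $D^{r+1}/2$ regular paths, and $D>2/p$.
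\end{proof}

\paragraph{The decoder.}
We let each world give up on a few seeds, much as one orients a one-inclusion graph \citep{HLW94}. For $0\le h\le r$, let $\cT_h(x)$ be a regular tree of height $h$ at $x$ with the largest possible time $t_h(x)$. If there is none, put $t_h(x)=0$. We define three kinds of exceptional sets.

First, for $h<r$, say that $s$ \emph{spoils} a regular path of $\cT_h(x)$ if $s$ is one of its seeds, or if for some $i$
\[
\E[F_i\mid B_i,\ \lambda_{s,j_i}(x)\text{ open}]<\tfrac12\E[F_i\mid B_i]~.
\]
By Lemma~\ref{lem:halve}, a regular path is spoiled by at most $r(m+1)$ seeds. Let $X_h(x)$ be the set of seeds that spoil more than $D^{h+1}/(4r)$ paths; it is empty if there is no tree. Double counting gives $|X_h(x)|\le4r^2(m+1)$.

Second, let $Y_0(x)$ be the set of seeds that are biased in $x$ at a coordinate of phase greater than $t_0(x)$. Then $|Y_0(x)|<D$, by the maximality of $t_0(x)$.

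Third, for $1\le h\le r$, let $Y_h(x)$ be the set of seeds $s$ for which there is a world $y\sim_sx$ such that
\[
s\notin X_{h-1}(y)~,\qquad t_{h-1}(y)>t_h(x)~,
\]
and $x$ and $y$ differ at a coordinate of phase less than $t_{h-1}(y)$.

\begin{claim*}
$|Y_h(x)|<D$.
\end{claim*}

Otherwise, $D$ of these seeds and the corresponding trees $\cT_{h-1}(y)$ form a tree of height $h$ at $x$ with time greater than $t_h(x)$. We reach a contradiction by showing that this tree is regular. Choose a path uniformly at random. With probability at least $1-(h-1)/(2r)-1/(4r)$, its part inside the subtree is regular and is not spoiled by $s_h$. In that case the seeds are distinct, and the required inequality holds for all $i<h$, because $s_h$ has the same views in $x$ and $y$.

For $i=h$, start from $\E[F_h]\ge2^{-r}$ and impose the conditions that $P(l,j_h)$ is open one at a time, for $l=h-1,\dots,0$. Given $s_h,\dots,s_{l+1}$, the view $P(l,j_h)$ is uniform over $D$ distinct views. As long as no step has lost more than a factor of $2$, Lemma~\ref{lem:halve} applies, and the next step loses more than a factor of $2$ with probability at most $m/D$. So $\E[F_h\mid B_h]\ge2^{-r-h}$ except with probability $rm/D\le1/(4r)$. The path is therefore regular with probability at least $1-h/(2r)$, which proves the claim.

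\medskip
Let $\Bad(x)$ be the union of all the sets $X_h(x)$ and $Y_h(x)$. Its size is at most
\[
d=4r^3(m+1)+(r+1)D=O\bigl(r^4\ln(4/p)/p\bigr)~.
\]
Given a view of seed $s$, the decoder returns any world $y$ in which $s$ has this view and $s\notin\Bad(y)$. If there is no such world, it returns an arbitrary one.

Let $s\notin\Bad(x)$. Then $x$ is itself a candidate, so the decoded world $y$ has $y\sim_sx$ and $s\notin\Bad(y)$. Suppose that in each of two phases $j<j'$, the means of some action in $x$ and $y$ are more than $\eta$ apart. By Lemma~\ref{lem:witness}, the two worlds differ at a coordinate of phase $j$, and $s$ is biased in one of them at a coordinate of phase $j'$. As $s$ is not in the set $Y_0$ of that world, that world has $t_0\ge j'>j$.

Now let $1\le h\le r$, and suppose that one of the two worlds, say $y$, has $t_{h-1}(y)>j$. Since $s\notin X_{h-1}(y)$ and $s\notin Y_h(x)$, we must have $t_h(x)\ge t_{h-1}(y)>j$. The same holds with $x$ and $y$ exchanged. By induction, one of the two worlds has $t_r>j$, which contradicts Lemma~\ref{lem:notree}. This proves Theorem~\ref{th:decode}. \qed

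\section{Lower Bounds}
\label{sec:lower}

On a graph that is not observable, every randomized player has expected regret at least $T/4$ on some loss sequence \citep[Theorem~6]{ACDK15}. This gives Theorem~\ref{th:main}(iii). The next theorem supplies the remaining lower bounds in Theorems~\ref{th:main} and~\ref{th:plain}.

\begin{theorem}
\label{th:lower}
For all $N$ and $T$,
\begin{enumerate}[label=(\roman*),nosep]
\item $R^+(G,N,T)\ge T\min\{1/2,\,K/(6N)\}$ for every graph $G$;
\item $R^+(G,N,T)\ge T\min\{1/48,\sqrt{\kappa/(768N)}\}$ if $G$ is observable but not complete;
\item $R(G,N,T)=\Omega\bigl(T\min\{1,\sqrt{(1+\delta/\ln^2K)/N}\}\bigr)$ if $G$ is weakly observable.
\end{enumerate}
\end{theorem}

For the last two parts, the adversary picks a group of seeds and changes one loss whenever no member of the group is looking. \citet{CEG95} bound the randomness of samplers in the same way. In the next lemma, a strategy and a horizon are fixed. For a loss vector $\ell$, we denote by $\pi$ the distribution of the action that a uniformly random seed plays on a uniformly random round against the constant sequence $\ell,\ell,\dots$.

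\begin{lemma}
\label{lem:hide}
Let $\epsilon>0$ and $b\ge1/6$. Suppose that $\ell,\ell'\in[0,1]^V$ differ only at the vertex $j$, and that
\[
\pi(\nin(j))\le\epsilon/b~,\qquad \langle\pi,\ell'\rangle-\min_i\ell'(i)\ge1/4~.
\]
If the strategy guarantees $\frac1N\sum_s\max\{R_s,0\}\le\epsilon T$, then $\epsilon\ge\min\{1/48,\sqrt{b/(128N)}\}$. If $\ell$ and $\ell'$ have a common minimizer, the guarantee $\frac1N\sum_sR_s\le\epsilon T$ gives the same conclusion.
\end{lemma}

\begin{proof}
Assume $\epsilon<1/48$, so that $b/(8\epsilon)\ge1$. Let $g=\min\{N,\lfloor b/(8\epsilon)\rfloor\}$, and let $Q$ be a uniformly random set of $g$ seeds. Use the loss vector $\ell$ on the rounds where some seed in $Q$ observes $j$ when run against the constant sequence, and use $\ell'$ on the other rounds. By induction on the round, the seeds in $Q$ see and play exactly what they do against the constant sequence.

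The expected fraction of rounds that use $\ell$ is at most $g\epsilon/b\le1/8$. On such a round, the regret against a minimizer of $\ell'$ is within $1$ of what it would be under $\ell'$. Hence
$\E[\sum_{s\in Q}R_s]\ge gT(1/4-1/8)$,
and some $Q$ has $\sum_{s\in Q}R_s\ge gT/8$. If $\ell$ and $\ell'$ have a common minimizer, every seed has nonnegative regret on this sequence. So under either guarantee,
\[
\epsilon\ge\frac g{8N}\ge\min\left\{\frac18,\frac b{128\epsilon N}\right\},
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(i) Let $g=\min\{N,\lfloor K/2\rfloor\}$. On each round, give loss $1$ to the actions that the first $g$ seeds are about to play, and loss $0$ to the rest. The seeds are deterministic, so this sequence can be fixed in advance. Each of these seeds loses $T$, while some action loses at most $gT/K\le T/2$. Thus $R^+\ge gT/(2N)$.

(ii) Consider a strategy with guarantee $\epsilon T$, where $0<\epsilon<1/48$. Take a vertex $i$ with $\nout(i)\ne V$, and let $\ell$ equal $1/3$ at $i$ and $2/3$ elsewhere. The guarantee on the constant sequence gives $1-\pi(i)\le3\epsilon$.

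Let $j\notin\nout(i)$ minimize $\nu=\pi(\nin(j))$, and note that $\nu\le3\epsilon$. If $\nu>0$, then weight $1$ on $i$ and weights $\pi(\cdot)/\nu$ on the other vertices are feasible in the definition of $\kappa$, so $\kappa\le1+3\epsilon/\nu\le6\epsilon/\nu$. In all cases $\nu\le6\epsilon/\kappa$.

Put $\ell'(j)=0$ if $j\ne i$, and $\ell'(j)=1$ if $j=i$. Then $\langle\pi,\ell'\rangle-\min\ell'\ge\pi(i)/3\ge1/4$, and Lemma~\ref{lem:hide} applies with $b=\kappa/6$.

(iii) Consider a strategy whose expected regret is always at most $\epsilon T$, where $\epsilon>0$. Let $j$ be a weakly observable vertex, and let $i\ne j$ be a vertex outside $\nin(j)$. Let $\ell$ equal $1/2$ on $\{i,j\}$ and $1$ elsewhere. Then $\pi(\nin(j))\le2\epsilon$. Put $\ell'(j)=0$ if $\pi(j)\le1/2$, and $\ell'(j)=1$ otherwise. In both cases $\langle\pi,\ell'\rangle-\min\ell'\ge1/4$, and there is a common minimizer. So Lemma~\ref{lem:hide} applies with $b=1/2$.

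For the dependence on $\delta$ we use Lemma~8 of \citet{ACDK15}: there is an independent set $U$ of weakly observable vertices, of size $\Omega(\delta/\ln K)$, such that no vertex has more than $\ln K$ out-neighbors in $U$. Put $b=|U|/(4\ln K)$. If $b<1/2$, the previous bound suffices. Otherwise $|U|\ge2$, and we let $\ell$ equal $1/2$ on $U$ and $1$ elsewhere. No vertex of $U$ observes a vertex of $U$, so
\[
\sum_{j\in U}\pi(\nin(j))\le\pi(V\setminus U)\ln K\le2\epsilon\ln K~.
\]
At least $|U|/2$ vertices $j\in U$ have $\pi(j)\le1/2$, and one of them has $\pi(\nin(j))\le\epsilon/b$. Put $\ell'(j)=0$ for this vertex. It is a common minimizer, and Lemma~\ref{lem:hide} completes the proof.
\end{proof}

These bounds also speak about finite horizons. For fixed $K$, reaching $R^+=O(\sqrt T)$ takes at least $\log_2T-O(1)$ random bits on every incomplete graph, including the loopless clique. On the complete graph, $\frac12\log_2T\pm O(1)$ bits are necessary and sufficient.

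\section{Scheduled Exploration}
\label{sec:scheduled}

The exploration of \textsc{Echo} depends on what the seed has seen, although its rate and distribution never change. We now show that this dependence is needed. Call a strategy \emph{scheduled} if each seed fixes in advance a set of exploration rounds and the actions it plays on them, and ignores the feedback from all other rounds. On those other rounds it may choose its actions by any rule. This describes any algorithm that learns only from a fixed exploration term, such as the one that \textsc{Exp3.G} mixes into its play.

\begin{theorem}
\label{th:scheduled}
Suppose that $G$ has two vertices $1$ and $2$ such that $\{1,2\}$, $\nin(1)$ and $\nin(2)$ are pairwise disjoint. For all $N$ and $T$, every scheduled $N$-seed strategy has expected regret at least $T/(64N^{1/3})$ on some loss sequence.
\end{theorem}

The directed $4$-cycle is such a graph, and its rate $\rho$ is $\widetilde\Theta(N^{-1/2})$ by Theorem~\ref{th:plain}. The proof is modeled on hat guessing games \citep[see][]{BHKL08}: each seed is assigned a sign that has no effect on its own feedback.

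\begin{proof}
Let $\chi_s(t)=1$ if seed $s$ explores on round $t$ with an action in $\nin(1)$, let $\chi_s(t)=-1$ if it does so with an action in $\nin(2)$, and let $\chi_s(t)=0$ otherwise. Let $\gamma$ be the average of $|\chi_s(t)|$ over $s$ and $t$. Put $\beta=N^{-1/3}/8$, and let $n$ be the odd member of $\{N-1,N\}$. Draw $h\in\{-1,1\}^n$ uniformly subject to $H=\sum_sh_s\in\{-1,1\}$. Let $\ell_t(1)$ and $\ell_t(2)$ be the numbers
\[
\frac14+\beta\sum_{s\le n}h_s\bigl(1-\chi_s(t)\bigr)
\qquad\text{and}\qquad
\frac14-\beta\sum_{s\le n}h_s\bigl(1+\chi_s(t)\bigr)~,
\]
each clipped to $[0,1/2]$. All other actions have loss $1$.

Before clipping, the two numbers differ by $2\beta H$. So one of the actions $1$ and $2$, determined by $H$ and called the \emph{good} action, is optimal on every round. Each round with $\chi_s(t)\ne0$ adds at least $1/2$ to $R_s$, so the expected regret is at least $\gamma T/2$. We may therefore assume $\gamma\le N^{-1/3}/16$.

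When $\chi_s(t)=1$, the loss $\ell_t(1)$ does not involve $h_s$. When $\chi_s(t)=-1$, the loss $\ell_t(2)$ does not involve $h_s$. Hence the actions of a seed $s\le n$ are functions of the other signs. With probability $(n+1)/(2n)\ge1/2$, those signs sum to zero, and then $H=h_s$ is uniform given them. So on each round, seed $s$ misses the good action with probability at least $1/4$.

Let $Z_t=\sum_{s\le n}h_s\chi_s(t)$. The unclipped losses are $1/4-\beta Z_t\pm\beta H$. If $|\beta Z_t|\le1/8$ there is no clipping, and missing the good action costs at least $2\beta$. Since $H^2=1$, symmetry gives $\E[h_sh_{s'}]=-1/n$ for $s\ne s'$, and so $\E[Z_t^2]\le2\sum_s|\chi_s(t)|$. By Markov's inequality, on a uniformly random round,
\[
\Pr(|\beta Z_t|>1/8)\le128\beta^2\gamma N\le1/8~.
\]
No seed has negative regret on any round. The expected regret is therefore at least $(n/N)\cdot2\beta T\,(1/4-1/8)\ge\beta T/8$, and some $h$ attains this bound.
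\end{proof}

Two questions remain open. The first is whether a horizon polynomial in $N$ suffices for Theorem~\ref{th:upper}. The second is the value of $\rho$, as opposed to $\rho^+$, for strongly observable graphs that are not complete. There, the seeds outside the group in Lemma~\ref{lem:hide} may earn negative regret, and our lower bound does not apply.

\appendix

\section{Additional Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:full}}

We use the exponential potential \citep[see][Chapter~2]{CBL06}, summed over the seeds. Let $R_s(i)$ be the regret of seed $s$ against action $i$ so far. For $\beta>0$, put
\[
\Psi=\frac1\beta\sum_s\ln\Bigl(1+\sum_ie^{\beta R_s(i)}\Bigr)~,
\qquad
w_s(i)=\frac{e^{\beta R_s(i)}}{1+\sum_{i'}e^{\beta R_s(i')}}~.
\]
Let $w_s=\sum_iw_s(i)<1$ and $W(i)=\sum_sw_s(i)$. Partition the interval $[0,\sum_sw_s)$ into consecutive half-open intervals in two ways: once with lengths $w_s$, and once with lengths $W(i)$. Seed $s$ plays the action $a_s$ whose interval contains the left endpoint of its own. Under full feedback, every seed can compute this rule.

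The seeds that play $i$ have total weight at most $W(i)+1$. Hence, for any loss vector $\ell$,
\[
\sum_s\sum_iw_s(i)\bigl(\ell(a_s)-\ell(i)\bigr)=\sum_sw_s\ell(a_s)-\sum_iW(i)\ell(i)\le K~.
\]
The term of seed $s$ in $\Psi$ increases by $\beta^{-1}\ln\E[e^{\beta X_s}]$, where $X_s\in[-1,1]$ equals $\ell(a_s)-\ell(i)$ with probability $w_s(i)$, and $0$ with the remaining probability. By Hoeffding's lemma this is at most $\E[X_s]+\beta/2$. So $\Psi$ increases by at most $K+N\beta/2$ per round, and after $T$ rounds
\[
\sum_s\max\{R_s,0\}\le\Psi\le\frac{N\ln(K+1)}\beta+KT+\frac{N\beta T}2~.
\]
Take $\beta=\sqrt{2\ln(K+1)/T}$. \qed

\subsection{Proof of Lemma~\ref{lem:halve}}

Suppose that $n$ views satisfy the inequality. None of them is in the set that defines $B$, so given $B$, the number $Z$ of open ones is Binomial$(n,p)$. Let $\mathbb{Q}$ have density $F/\E[F\mid B]\le4^r$ with respect to $\Pr(\cdot\mid B)$. Under $\mathbb{Q}$, each of the $n$ views is open with probability less than $p/2$. By Jensen's inequality,
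\[
e^{-np/2}\le\E_{\mathbb{Q}}[e^{-Z}]\le4^r\,\E[e^{-Z}\mid B]\le4^re^{-(1-1/e)np}~.
\]
Hence $np\le r\ln4/(1/2-1/e)\le12r$. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

First open each view independently with probability $q=p/L$, and let
\[
W=\E_S\bigl[q^{-|S|}\,\ind{S\text{ is open}}\bigr]~.
\]
Then $\E[W]=1$. If $S'$ is an independent copy of $S$, then
\[
\E[W^2]=\E\bigl[q^{-|S\cap S'|}\bigr]
\le\E_S\sum_{A\subseteq S}q^{-|A|}\,\Pr(A\subseteq S')\le(1+1/r)^r\le e~.
\]
By the Cauchy--Schwarz inequality, $\Pr(W>0)\ge1/e$. The union of $L$ independent such experiments opens each view independently with probability at most $p$. So the probability in the lemma is at most $(1-1/e)^L<e^{-L/3}\le(p/4)^r$. \qed

\section{Connections to Samplers}
\label{app:samplers}

A sampler with $N$ seeds reads part of a sequence in $[0,1]^T$ and estimates its mean. In an \emph{averaging} sampler, each seed reads a fixed set of positions and returns their average. These are essentially the same objects as randomness extractors \citep{Zuckerman97}.

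Suppose that each seed reads a fraction $\gamma\le1/4$ of the sequence, and let $\eta$ be small. The entropy loss bound of \citet{RT00} says that, for every averaging sampler, some sequence makes $\Omega(\min\{N,1/(\gamma\eta^2)\})$ seeds err by more than $\eta$. For general samplers, the argument of \citet{CEG95} gives only $\Omega(\min\{N,1/\gamma\})$. On long sequences the weaker bound is the right one, up to logarithmic factors.

\begin{corollary}
Let $N\ge1$, let $\gamma\in(0,1]$ be rational, and let $1/\eta$ be a positive integer. For infinitely many $T$ there is an adaptive sampler with $N$ seeds, each of which reads a $\gamma$ fraction of the sequence from left to right, such that on every sequence at most
\[
O\left(\frac{\ln^4(2/\eta)\,\ln(2/\gamma)}{\gamma}\right)
\]
seeds err by more than $3\eta$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{th:decode} does not use $K\ge2$. Apply it to a single vertex $a$ with a self-loop, so that $p=\gamma/2$, and split the sequence into $k=1/\eta$ equal phases. Each seed returns the average of $\mu_j(\hat x,a)$ over the phases. For all but $d$ seeds, the rounding of the tables, the accurately decoded phases, and the one exceptional phase each contribute at most $\eta$ to the error.
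\end{proof}

\end{document}
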